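# Simulation versus Removal in Feature Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature differential privacy, introduced by Mahloujifar, Guo, Suh and Chaudhuri, models the deletion of a record by a simulator that sees only the record's public features and the rest of the data. We determine how much more this permits than the established removal (zero-out) definition. Suppose that each protected attribute takes $k$ values. For Gaussian mechanisms measured in Gaussian DP, the worst-case ratio between the two privacy parameters is exactly $2-2/k$.

The lower bound holds even if every group of records has a simulator, and it separates the attainable utility. We construct a linear optimization problem, with a promise on the data, that a simulatable Gaussian mechanism solves with exponentially small failure probability. Any removal-private mechanism that matches this probability needs a parameter $2-2/k-\eta$ times larger. For each $\eta>0$, this requires the privacy parameter to be small or $k$ to be large.

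For $(\epsilon,\delta)$-privacy, the same constant is optimal among all mechanisms when $\delta\to0$ and then $\epsilon\to0$, allowing a factor of three in $\delta$. We also find that the optimal constant for converting a Gaussian mechanism's replacement guarantee into a removal guarantee is $1-1/k$ in Gaussian DP.

## 1. Introduction

Differential privacy (DP) can compare datasets that differ by replacing a record or by deleting one. The resulting parameters can differ by a factor of two, and machine learning systems usually report the deletion version. When some features of every record are public, deletion needs a new meaning. Mahloujifar, Guo, Suh and Chaudhuri [1] supply one. They require the output to be close to that of a *simulator*, which receives the other records and the public features of the missing one. They relate this notion to replacement within a factor of two, and give a version of DP-SGD that satisfies it.

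There is a second candidate, due to Erlingsson et al. [2], which we call *removal* privacy. Here the mechanism must extend to datasets in which any set of protected attributes is hidden, and hiding one more must change the output only slightly. An ordinary insertion/deletion guarantee provides such an extension.

For example, consider a noisy sum of gradients with private labels. A simulator can substitute a public guess for the missing gradient. The same guess works no matter which other labels are hidden, so the two notions agree. The algorithm of [1] has this form. In general, however, a simulator may use the other records in any way it likes, without protecting them. Could an algorithm exploit this freedom, and by how much?

We show that it can, using nothing more than Gaussian noise, and we find the exact constant.

**Our contributions:** Let each protected attribute take $k\ge2$ values.

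1. We give a linear optimization problem with a promise on the data, on which a simulatable Gaussian mechanism beats every removal-private mechanism when $k\ge3$ (Theorem 1). Matching its failure probability costs a factor $2-2/k-\eta$ in the Gaussian DP parameter, provided the parameter is small or $k$ is large. No Gaussian mechanism gains more than $2-2/k$, and no mechanism gains more than $2$.

2. We show that simulation does not give the group privacy that insertion/deletion gives (Proposition 3). Requiring a simulator for every group does not close the gap, because the mechanism in Theorem 1 already has them.

3. For small $\epsilon$ and sufficiently small $\delta$, a Gaussian mechanism exhibits the same gap in $(\epsilon,\delta)$-privacy (Theorem 2). This matches an upper bound valid for all mechanisms, to first order in $\epsilon$.

4. We obtain all the optimal Gaussian DP conversion constants between replacement, simulation and removal for Gaussian mechanisms (Corollary 1).

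## 2. Related Work

We list the closest definitions and the sources of the ideas we use.

- **Removal and zero-out privacy:** Erlingsson et al. [2, Definition II.3] define removal privacy for inputs of fixed length. Zero-out adjacency [3] expresses the same idea. For a single record, removal and simulation both reduce to the removal local DP of [2]. The comparisons within a factor of two appear in [1, 2]. We know of no earlier separation between simulation and removal.

- **Simulation-based privacy:** Zero-knowledge privacy [5] and coupled-worlds privacy [6] also use simulators, with different inputs or distributional assumptions. Our results concern the definition in [1].

- **Label DP and semi-sensitive features:** Ghazi et al. [7, 8] study convex optimization with public features, up to constant or logarithmic factors. Our loss function resembles their hard instances, in which each record affects one coordinate.

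- **Extension theorems:** Borgs et al. [9] extend any pure DP mechanism to a larger domain at a factor of two in $\epsilon$. Raskhodnikova and Smith [10] study vector-valued Lipschitz extensions for node privacy. In metric geometry, Enflo's inequality on the cube [11] is a known obstruction to Lipschitz extension; see Naor and Rabani [12]. That idea underlies our construction. Our setting additionally requires a sharp constant, simulators for all groups, and a lower bound against non-Gaussian extensions.

- **Other tools:** We use Jung's theorem [13], the Johnson bound, and distance-based scores in the style of propose-test-release [15]. Lemma 3 is a variant of the max-information bound of Rogers et al. [14]. The simulator in Proposition 3 rescales the privacy blanket [16]. The guessing bound in the proof of Theorem 1 is the argument of [17] and [1, Theorem 4].

## 3. Preliminaries

**Notations:** All our definitions compare datasets with the same public features. We therefore fix those features and write a dataset as a vector $x\in[k]^n$ of protected attributes, or *labels*, where $[k]=\{0,\dots,k-1\}$. Hamming distance is $d_H$. A *$g$-subcube* is a set of datasets obtained by fixing all but $g$ labels. Norms are Euclidean, and $\Phi$ is the standard normal distribution function.

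To read our examples in the notation of [1], take records $(i,y)$ with public feature $\Psi(i,y)=i$. If the public features are not exactly $1,\dots,n$, the mechanism ignores the labels. A simulator can detect this case.

**Definition 1 (Closeness).** We write $P\approx_\nu Q$ if, for every event $E$,
$$P(E)\le\Phi\big(\Phi^{-1}(Q(E))+\nu\big),$$
and the same holds with $P$ and $Q$ exchanged. This is the relation of Gaussian DP [4]. We write $P\approx_{\epsilon,\delta}Q$ for the corresponding condition with right-hand side $e^\epsilon Q(E)+\delta$.

A *Gaussian mechanism* has the form $M(x)=q(x)+\mathcal N(0,\sigma^2I)$ for an arbitrary query $q:[k]^n\to\mathbb R^d$. We use four standard facts [4, 18].

- **(F1)** $\mathcal N(a,\sigma^2I)\approx_\nu\mathcal N(b,\sigma^2I)$ if and only if $\|a-b\|\le\nu\sigma$. In that case the two laws are also $\big(\nu^2/2+\nu\sqrt{2\ln(1/\delta)},\delta\big)$-close.
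- **(F2)** Gaussian DP parameters add along a chain of laws. A chain with parameters $(\epsilon_i,\delta_i)$ has $\big(\sum\epsilon_i,\ e^{\sum\epsilon_i}\sum\delta_i\big)$-close endpoints.
- **(F3)** Closeness survives post-processing. It also survives mixing with common weights, even if the mixing variable is revealed.
- **(F4)** Suppose two processes each generate $m$ variables, and their conditional laws are $(\epsilon,0)$-close after every history. Then their joint laws are $\big(m\epsilon^2/2+\epsilon\sqrt{2m\ln(1/\delta)},\delta\big)$-close for every $\delta\in(0,1)$.

## 4. Simulation and Removal

In the following definition, $\approx$ stands for either closeness relation.

**Definition 2 (Three notions of privacy).** A mechanism $M$ on $[k]^n$ is:

- *replacement private* if $M(x)\approx M(x')$ whenever $d_H(x,x')=1$;
- *simulatable* [1] if, for every $1$-subcube $\mathcal C$, some law $Q$ satisfies $M(x)\approx Q$ for all $x\in\mathcal C$;
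- *removal private* [2] if it has an extension $\bar M$ to $([k]\cup\{\star\})^n$ such that $\bar M(x)\approx\bar M(x')$ whenever $x'$ is $x$ with one label changed to $\star$.

The second notion is the insertion/deletion variant $\mathrm{DP}^\Psi_i$ of [1]. In the third, allowing $\bar M$ extra outputs changes nothing, since they can be mapped to a fixed output of $M$.

**The algorithm of [1] is removal private:** Set the private gradient of each hidden record to zero, and leave the sampling rates and public gradients unchanged. Hiding one more label is then the usual subsampled Gaussian comparison at each step. The accounting in [1] thus certifies removal privacy, whichever public loss is used.

### 4.1 Upper bounds

Removal implies simulation with the same parameter. In the other direction, a $\nu$-simulatable mechanism is $2\nu$-replacement private by (F2). Treating $\star$ as the label $0$ then makes it $2\nu$-removal private. Filling hidden labels at random does somewhat better.

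**Proposition 1.**

1. A $\mu$-replacement private Gaussian mechanism is $(1-1/k)\mu$-removal private. Hence a $\nu$-simulatable Gaussian mechanism is $(2-2/k)\nu$-removal private.
2. Every $(\epsilon,\delta)$-simulatable mechanism is $\big((2-2/k)\epsilon+\epsilon^2/2,\ (1+e^\epsilon)\delta\big)$-removal private.

For sums there is no loss at all.

**Proposition 2.** A Gaussian mechanism is $\nu$-simulatable if and only if $q$ maps every $1$-subcube into a ball of radius $\nu\sigma$. Consequently:

1. If it is $\mu$-replacement private, it is $\sqrt{(k-1)/(2k)}\,\mu$-simulatable, and this constant is optimal.
2. If $q(x)=\sum_i q_i(x_i)$, it is $\nu$-simulatable if and only if it is $\nu$-removal private.

### 4.2 Group privacy

For pure DP, a coin flip that ignores the data can halve the simulation parameter.

**Proposition 3.** Let $M$ be $(2\epsilon,0)$-replacement private. The mechanism that runs $M$ with probability $1/(1+e^\epsilon)$, and otherwise aborts, is $(\epsilon,0)$-simulatable.

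In particular, let $\epsilon>0$ and $k=\lceil e^{2\epsilon n}\rceil$. Some $(\epsilon,0)$-simulatable mechanism outputs any label shared by all $n$ records with probability at least $c(\epsilon)>0$. For every $(\epsilon',0)$-removal private mechanism, some shared label is output with probability at most $e^{-(2\epsilon-\epsilon')n}$.

The last bound uses only that a single law is $(n\epsilon',0)$-close to all outputs. This suggests repairing the definition by requiring simulators for groups.

**Definition 3 (Group simulation).** A mechanism is *$\nu$-group simulatable* if, for every $g\ge1$ and every $g$-subcube $\mathcal C$, some law $Q$ satisfies $M(x)\approx_{g\nu}Q$ for all $x\in\mathcal C$.

Removal implies group simulation, which implies simulation. We show next that the full gap remains after this repair.

## 5. Optimization with Simulators

We consider minimizing a sum of per-record linear losses over the unit ball. On the datasets of interest the optimal total loss is negative. A model *$\gamma$-fails* if its total loss exceeds $\gamma$ times the optimum.

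**Theorem 1 (Separation in Gaussian DP).** Let $\eta\in(0,1)$ and $\gamma=\eta/8$. There are $\nu_0(\eta)>0$ and $k_0(\eta,\nu)$ such that the following holds for all $k\ge2$ and $\nu>0$ with $\nu\le\nu_0$ or $k\ge k_0$.

For arbitrarily large $t$, there are $n,d=O_{\eta,\nu}(t)$, $1$-Lipschitz linear losses on the unit ball of $\mathbb R^d$, and a family of datasets $\mathcal D\subseteq[k]^n$ with these properties.

1. There is a $\nu$-group simulatable Gaussian mechanism whose output, scaled to unit length, $\gamma$-fails on each $x\in\mathcal D$ with probability at most
$$\Phi\big(-(2-2/k-\eta)\,\nu t\big).$$
2. For every $\nu'\le2\nu$, every $\nu'$-removal private mechanism with outputs in the unit ball $\gamma$-fails on some $x\in\mathcal D$ with probability at least $\Phi(-\nu't)$.

At equal privacy parameters and large $k$, the failure exponents differ by a factor of almost four. Part 2 covers the algorithm of [1], with any public loss, whenever its accounting certifies $\nu'$-Gaussian DP.

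Each dataset in $\mathcal D$ stores a secret unit vector twice. A set of *witness records* holds it coordinate by coordinate, with too few copies of each coordinate for a private algorithm to recover it. Another $t$ *code records* hold a codeword that names it. Once the $t$ code labels are hidden, a removal-private mechanism must often fail. This gives Part 2. Part 1 presents two difficulties.

**Challenge 1 – Making the simulator a midpoint:** A simulator gains a full factor of two when the possible query values lie on a line. We therefore make the query a scalar times a nearly constant direction. The scalar decreases with the distance to $\mathcal D$ and vanishes at distance about $(1-1/k)t$.

**Challenge 2 – Choosing the direction stably:** The direction cannot be read directly from the witnesses, since one changed label would move it too far. Nor can it be obtained by unique decoding, which stops at half the radius we need. We use list decoding. The code keeps the list of candidates short, and the witnesses force all candidates to point in almost the same direction.

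Call a family of words $(c_s)_{s\in\mathcal Z}$ in $[k]^t$ a *$\gamma$-code* if any two of them agree in at most $(1/k+\gamma^2/2)t$ positions. The following facts are standard.

**Lemma 1.** Let $0<\gamma\le1/4$.

1. Any word agrees in at least $(1/k+\gamma)t$ positions with at most $2/\gamma^2$ members of a $\gamma$-code.
2. A $\gamma$-code exists if $2\ln|\mathcal Z|\le\kappa t$, where $\kappa$ is the KL divergence of $\mathrm{Bernoulli}(1/k+\gamma^2/2)$ from $\mathrm{Bernoulli}(1/k)$. We have $\kappa\ge\gamma^4/2$, and $\kappa\to\infty$ as $k\to\infty$.

> **Algorithm 1: Noisy list decoding**
>
> **Require:** A dataset $x\in[k]^{n_0+t}$, a noise level $\sigma$, and a finite set $\mathcal Z$ of secrets. Each $s\in\mathcal Z$ has a unit vector $v_s\in\mathbb R^d$, a witness string $a_s\in[k]^{n_0}$, and a codeword $c_s\in[k]^t$.
>
> 1. Set $\rho=(1-1/k-\gamma)t$ and $x_s=(a_s,c_s)$.
> 2. Compute $h_s(x)=\max\{0,\rho-d_H(x,x_s)\}$ and $h(x)=\max_sh_s(x)$.
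> 3. If $h(x)=0$, set $q(x)=0$. Otherwise set
> $$\bar v(x)=\frac{\sum_sh_s(x)v_s}{\sum_sh_s(x)},\qquad q(x)=h(x)\,\bar v(x).$$
> 4. **Return** $q(x)+\mathcal N(0,\sigma^2I)$.

**Privacy analysis:** The query behaves almost like a scalar on every subcube.

**Lemma 2.** Let $0<\gamma\le1/4$, let $(c_s)$ be a $\gamma$-code, and suppose that
$$d_H(a_s,a_{s'})\le4t\quad\Longrightarrow\quad\|v_s-v_{s'}\|\le\gamma^3/8. \tag{1}$$
Then $q(x_s)=\rho v_s$ for every $s$, and $q$ maps every $g$-subcube into a ball of radius $(1+\gamma)g/2$. With $\sigma=(1+\gamma)/(2\nu)$, Algorithm 1 is $\nu$-group simulatable.

**Approximate DP:** The same algorithm separates the two notions in the $(\epsilon,\delta)$ parameterization. This result concerns the guarantees of one mechanism, and makes no claim about the best attainable utility.

**Theorem 2 (Separation in approximate DP).** For every $\eta\in(0,1)$ there is $\epsilon_0>0$ with the following property. Let $k\ge2$ and $0<\epsilon\le\epsilon_0$. For all sufficiently small $\delta>0$, some Gaussian mechanism on $O_\eta(\log(1/\delta))$ records is $(\epsilon,\delta)$-simulatable but is not $\big((2-2/k-\eta)\epsilon,\,3\delta\big)$-removal private.

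Since $1+e^\epsilon\le3$ for small $\epsilon$, the constant $2-2/k$ in Proposition 1(2) is optimal. For Gaussian DP we obtain the complete table.

**Corollary 1.** For Gaussian mechanisms with $k$ labels, the row notion with parameter $\nu$ implies the column notion with parameter $c\nu$, where $c$ is given below. No smaller $c$ is valid for all $n$, $d$ and $\nu$.

| | replacement | simulation | removal |
|---|---|---|---|
| **replacement** | $1$ | $\sqrt{(k-1)/(2k)}$ | $1-1/k$ |
| **simulation** | $2$ | $1$ | $2-2/k$ |
| **removal** | $2$ | $1$ | $1$ |

The optimality of the first two entries in the last column is the new content. The first of them concerns ordinary DP on tuples and does not involve simulators. As $k$ grows, passing from replacement to removal may save nothing, although for sums it always saves a factor of at least $\sqrt2$.

**Case study: Logistic regression.** For a public feature vector $u$, the label-dependent part of the gradient is $-uy^\top$, where $y$ is the one-hot label. Its $k$ values form a regular simplex of circumradius $\sqrt{1-1/k}\,\|u\|$. For $\|u\|\le1$, the analysis in [1] lowers the relevant Lipschitz constant from $\sqrt2$ to $1$. Taking the average of the loss over all labels as the public loss lowers it to $\sqrt{1-1/k}$. By Proposition 2, no simulator does better for a full-batch Gaussian step with $\|u\|=1$. The gain in Theorem 1 depends on using a query that is not a sum.

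## 6. Discussion and Conclusion

We have measured the room that the simulation-based definition leaves beyond removal privacy. For Gaussian mechanisms it is a factor of $2-2/k$, so the two notions agree for binary labels and separate from three labels on. In our example every group has a simulator, but those simulators cannot also protect the remaining records.

A simulation parameter should therefore not be read as an insertion/deletion parameter without checking the mechanism. The algorithm of [1] passes this check, so its guarantees are unaffected.

Our examples are designed for the separation, their constants are large, and we do not claim that they are computationally efficient. Theorem 1 concerns very small failure probabilities on a restricted family of datasets. We have not determined the exact gap when both $k\ge3$ and the privacy parameter are fixed. It is also open whether a similar gap occurs in the minimax expected risk of standard convex problems.

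## Appendix: Proofs

### Proof of Proposition 1

For $x\in([k]\cup\{\star\})^n$, let $\tilde x$ be obtained by filling the stars with independent uniform labels.

For Part 1, (F1) shows that one replacement moves $q$ by at most $\mu\sigma$. Put $\bar q(x)=\mathbb E\,q(\tilde x)$. When one more label is hidden, its random substitute equals the original with probability $1/k$. So $\bar q$ moves by at most $(1-1/k)\mu\sigma$. Adding the same noise to $\bar q$ gives the extension.

For Part 2, passing through the simulator shows that $M$ is $(2\epsilon,\delta')$-replacement private with $\delta'=(1+e^\epsilon)\delta$. Put $\bar M(x)=M(\tilde x)$. Fix all entries but one, and let $P_y$ be the law of $\bar M$ when that entry is $y$. These laws are pairwise $(2\epsilon,\delta')$-close by (F3), and hiding the entry gives their average $Q$. For every event $E$,
$$\frac{1+(k-1)e^{-2\epsilon}}k\,\big(P_y(E)-\delta'\big)\le Q(E)\le\frac{1+(k-1)e^{2\epsilon}}k\,P_y(E)+\delta'.$$
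The product of the two fractions is at least $1$, by Cauchy–Schwarz. Hence $P_y\approx_{\epsilon',\delta'}Q$ with
$$\epsilon'=\ln\frac{1+(k-1)e^{2\epsilon}}k\le(2-2/k)\epsilon+\frac{\epsilon^2}2,$$
where the inequality is Hoeffding's lemma. ∎

### Proof of Proposition 2

If a ball of radius $\nu\sigma$ contains the image of a subcube, the Gaussian at its center is a simulator.

Conversely, suppose $Q\approx_\nu\mathcal N(q(x),\sigma^2I)$ for all $x$ in a subcube, and let $Y\sim Q$. For every unit vector $v$ and real $\tau$,
$$\Pr\big[\langle Y-q(x),v\rangle>\sigma\tau\big]\le\Phi(\nu-\tau).$$
So $\langle Y-q(x),v\rangle/\sigma$ is stochastically dominated by $\mathcal N(\nu,1)$. This holds for all $v$, so $Y$ has a mean and $\|\mathbb EY-q(x)\|\le\nu\sigma$ throughout the subcube.

Jung's theorem states that a set of diameter $\Delta$ in $\mathbb R^{k-1}$ lies in a ball of radius $\Delta\sqrt{(k-1)/(2k)}$, and that the regular simplex requires this radius. The image of a $1$-subcube has at most $k$ points, which gives Part 1.

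For Part 2, define $q_i(\star)$ as the center of a smallest ball containing $q_i([k])$, and extend the sum accordingly. ∎

### Proof of Proposition 3

Let $\lambda=1/(1+e^\epsilon)$. On a fixed $1$-subcube, let $p_0,\dots,p_{k-1}$ be the output densities of $M$ with respect to a common measure, and put $p=\min_yp_y$. Then $p\le p_y\le e^{2\epsilon}p$, so $\int p\in[e^{-2\epsilon},1]$.

The simulator has density $\lambda e^\epsilon p$ and aborts with the remaining probability. Its density is within a factor $e^\epsilon$ of each $\lambda p_y$. The true abort probability is $\lambda e^\epsilon$, and the simulated one lies in
$$\big[\lambda,\ \lambda(1+e^\epsilon-e^{-\epsilon})\big]\subseteq[\lambda,\lambda e^{2\epsilon}].$$
This proves the first claim.

For the example, let $n_y$ count the records with label $y$, and put $c=(1-e^{-2\epsilon})/2$. Let $M$ output $y$ with probability $ce^{2\epsilon n_y}/k$, and output "none" otherwise. Since
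$$\sum_ye^{2\epsilon n_y}\le k-1+e^{2\epsilon n}\le2k,$$
the probability of "none" lies in $[e^{-2\epsilon},1]$. Thus $M$ is $(2\epsilon,0)$-replacement private. After the abort step, a shared label is output with probability at least $\lambda c/2$.

For a removal-private mechanism, $\bar M(\star^n)$ gives some label $y$ probability at most $1/k$. By (F2), the probability of $y$ on input $(y,\dots,y)$ is at most $e^{n\epsilon'}/k\le e^{-(2\epsilon-\epsilon')n}$. ∎

### Proof of Lemma 1

Map each symbol to its one-hot vector minus $(1/k,\dots,1/k)$. For a word $c$, concatenate these vectors and divide by $\sqrt t$ to obtain $\phi(c)$. Then $\|\phi(c)\|\le1$, and $\langle\phi(c),\phi(c')\rangle$ is the fraction of agreements minus $1/k$.

Suppose $\ell$ codewords each agree with some word in at least $(1/k+\gamma)t$ positions. Summing over those codewords,
$$\gamma^2\ell^2\le\Big\|\sum_s\phi(c_s)\Big\|^2\le\ell+\frac{\gamma^2\ell^2}2,$$
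so $\ell\le2/\gamma^2$.

For Part 2, choose the codewords independently and uniformly. By Chernoff's bound, a given pair violates the condition with probability at most $e^{-\kappa t}$. A union bound over pairs gives existence. Pinsker's inequality gives $\kappa\ge\gamma^4/2$, and the formula for the divergence gives $\kappa\ge(\gamma^2/2)\ln k-\ln2$. ∎

### Proof of Lemma 2

Call $s$ *active* at $x$ if $h_s(x)>0$. The code part of $x$ then agrees with $c_s$ in more than $t-\rho=(1/k+\gamma)t$ positions. By Lemma 1, at most $2/\gamma^2$ secrets are active at any point. At $x_s$ only $s$ is active, because $\gamma^2/2<\gamma$. Hence $q(x_s)=\rho v_s$.

Let $\mathcal C$ be a $g$-subcube. We always have $\|q\|\le\rho$. So the ball centered at the origin suffices if $g\ge2\rho$, or if $h$ vanishes on $\mathcal C$. Otherwise, fix $x'\in\mathcal C$ with $h(x')>0$.

Consider any $x\in\mathcal C$ with $h(x)>0$. If $s$ is active at $x$ or $x'$, and $s'$ is active at $x'$, then
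$$d_H(a_s,a_{s'})\le2\rho+g\le4t.$$
The vector $\bar v(x')$ is a convex combination of such $v_{s'}$. By (1), $\|v_s-\bar v(x')\|\le\gamma^3/8$ for every $s$ active at either point.

Since $\sum_sh_s(x')\,(v_s-\bar v(x'))=0$, we have
$$\Big(\sum_sh_s(x)\Big)\big(\bar v(x)-\bar v(x')\big)=\sum_s\big(h_s(x)-h_s(x')\big)\big(v_s-\bar v(x')\big).$$
The right side has at most $4/\gamma^2$ nonzero terms. Each has norm at most $g\gamma^3/8$, because $h_s$ is $1$-Lipschitz in Hamming distance. As $h\le\sum_sh_s$, it follows that
$$\|q(x)-h(x)\bar v(x')\|\le\gamma g/2.$$
This bound also holds when $h(x)=0$.

The function $h$ is $1$-Lipschitz too, so its values on $\mathcal C$ lie within $g/2$ of some number $h_0$. Since $\|\bar v(x')\|\le1$,
$$\|q(x)-h_0\bar v(x')\|\le(1+\gamma)g/2\qquad\text{for all }x\in\mathcal C.$$
By (F1), the Gaussian centered at $h_0\bar v(x')$ is the required simulator. ∎

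### Proof of Theorem 1

**The instance.** Put $r=\lceil1/\nu\rceil$ and $B=8\max\{1,\nu\}$, so that $4r\nu\le B$. Choose an integer $R\ge2$ with
$$\Phi\big(\Phi^{-1}(1/R)+B\big)\le\gamma^2/4. \tag{2}$$
For $\nu\le1$, this choice depends only on $\gamma$. Let $b$ be a large integer, and put
$$\mathcal Z=[R]^b,\qquad d=bR,\qquad t=\lfloor\gamma^6rb/256\rfloor.$$

Index the coordinates of $\mathbb R^d$ by pairs $(i,j)$ with $1\le i\le b$ and $j\in[R]$. Let $v_s$ have entry $1/\sqrt b$ at each $(i,s_i)$ and zeros elsewhere. Each coordinate $(i,j)$ has $r$ witness records. In $a_s$ their labels are $1$ if $s_i=j$, and $0$ otherwise. Then
$$\|v_s-v_{s'}\|^2=\frac{d_H(a_s,a_{s'})}{rb},$$
and our choice of $t$ gives (1).

For large $b$ we have $t\ge\gamma^6rb/512$. Lemma 1 therefore supplies a $\gamma$-code whenever
$$r\kappa\ge1024\,\gamma^{-6}\ln R.$$
This holds for all $k$ once $\nu$ is small, because $r\ge1/\nu$ and $\kappa\ge\gamma^4/2$. It also holds for any fixed $\nu$ once $k$ is large. These two observations define $\nu_0$ and $k_0$. Both $d$ and $n=rbR+t$ are $O_{\eta,\nu}(t)$.

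A witness record for coordinate $(i,j)$ with label $y$ has loss $-w_{(i,j)}\mathbf 1[y=1]$ at the model $w$. Code records have loss zero. Let $\mathcal D=\{x_s:s\in\mathcal Z\}$. The total loss on $x_s$ is $-r\sqrt b\,\langle w,v_s\rangle$, so $w$ $\gamma$-fails exactly when $\langle w,v_s\rangle<\gamma$.

**Part 1.** Run Algorithm 1 with $\sigma=(1+\gamma)/(2\nu)$. By Lemma 2, it is $\nu$-group simulatable, and its output on $x_s$ is $Y=\rho v_s+\sigma Z$ with $Z$ standard Gaussian.

If $\sigma\|Z\|\le(1-\gamma)\rho$, the angle between $Y$ and $v_s$ is acute and has sine at most $1-\gamma$. Its cosine is then at least $\gamma$. So failure requires
$$\|Z\|>\frac{(1-\gamma)\rho}\sigma=2\nu t\,(1-1/k-\gamma)\frac{1-\gamma}{1+\gamma}\ge(2-2/k-6\gamma)\,\nu t.$$
Gaussian concentration gives $\Pr[\|Z\|>\sqrt d+\tau]\le e^{-\tau^2/2}$ for $\tau\ge0$. Since $\sqrt d=o(t)$ and $6\gamma<\eta$, the failure probability is at most $\Phi(-(2-2/k-\eta)\nu t)$ for large $b$.

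**Part 2.** Let $M$ be $\nu'$-removal private with $\nu'\le2\nu$. Let $\bar M$ be its extension, with outputs in the unit ball. Put $Q_s=\bar M(a_s,\star^t)$. Draw $s$ uniformly from $\mathcal Z$, and then draw $W\sim Q_s$.

Fix $i$. Let $Q_s^i$ be the law obtained if we also change the $r$ witnesses of $(i,s_i)$ from $1$ to $0$. This law does not depend on $s_i$, so any guess of $s_i$ based on a sample from it is correct with probability $1/R$.

Each changed label costs two steps through $\star$. Since $2r\nu'\le B$, we get $Q_s\approx_BQ_s^i$. By (F3) and (2), any guess of $s_i$ from $W$ is correct with probability at most $\gamma^2/4$. Writing $\pi_{ij}=\Pr[s_i=j\mid W]$, this says that $\mathbb E\max_j\pi_{ij}\le\gamma^2/4$. Therefore
$$\mathbb E\,\big\|\mathbb E[v_s\mid W]\big\|^2=\frac1b\sum_i\mathbb E\sum_j\pi_{ij}^2\le\frac1b\sum_i\mathbb E\max_j\pi_{ij}\le\frac{\gamma^2}4.$$

Let $|W|$ be the entrywise absolute value of $W$. It has norm at most $1$, so $\mathbb E\langle|W|,v_s\rangle\le\gamma/2$. The variable $\langle|W|,v_s\rangle$ is nonnegative and at least $\langle W,v_s\rangle$. Markov's inequality gives
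$$\Pr[\langle W,v_s\rangle\ge\gamma]\le1/2.$$

Hence, for some $s$, the event $\{w:\langle w,v_s\rangle<\gamma\}$ has probability at least $1/2$ under $Q_s$. Revealing the $t$ code labels one at a time gives $M(x_s)\approx_{t\nu'}Q_s$. The same event thus has probability at least $\Phi(-\nu't)$ under $M(x_s)$. ∎

### Proof of Theorem 2

We first show that a private function of $m$ random bits is nearly independent of them, at a cost of order $\sqrt m$ when the privacy parameter is small.

**Lemma 3.** Let $(Q_z)_{z\in\{\pm1\}^m}$ satisfy $Q_z\approx_{\epsilon_1,\delta_1}Q_{z'}$ whenever $d_H(z,z')=1$. Let $J$ be the law of $(z,Y)$ for uniform $z$ and $Y\sim Q_z$, and let $\Pi$ be the product of its marginals. There is a law $J'$ such that, for every $\delta\in(0,1)$,
$$J\approx_{0,\,m\delta_1}J'\approx_{\epsilon_2,\,\delta}\Pi,\qquad\epsilon_2=\frac{m\epsilon_1^2}2+\epsilon_1\sqrt{2m\ln(1/\delta)}.$$

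*Proof.* Let $p_i=\Pr[z_i=1\mid Y,z_{<i}]$, set to $1/2$ where it is undefined. By (F3), the laws of $(Y,z_{<i})$ given $z_i=1$ and given $z_i=-1$ are $(\epsilon_1,\delta_1)$-close. Their densities relative to their average are $2p_i$ and $2(1-p_i)$. With $p^*=e^{\epsilon_1}/(1+e^{\epsilon_1})$, this gives
$$2(1+e^{\epsilon_1})\,\mathbb E(p_i-p^*)_+=\mathbb E\big(2p_i-2e^{\epsilon_1}(1-p_i)\big)_+\le\delta_1.$$
The same bound holds for $1-p_i$. So clipping $p_i$ to $[1-p^*,p^*]$ changes it by at most $\delta_1$ in expectation under $J$.

Define $J'$ by drawing $Y$ from its marginal and then drawing the bits in order with the clipped probabilities. Couple this process with $J$ step by step. The first disagreement occurs at step $i$ with probability at most $\delta_1$, so the total variation distance is at most $m\delta_1$.

Each clipped bit is $(\epsilon_1,0)$-close to a uniform bit. Applying (F4) for each value of $Y$, and then (F3), gives $J'\approx_{\epsilon_2,\delta}\Pi$. ∎

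**The mechanism.** Fix the following constants, which depend only on $\eta$:
$$\gamma=\frac\eta{12},\quad C=\lceil4\gamma^{-4}\rceil,\quad r=\lceil1024\,C\gamma^{-6}\rceil,\quad A=\frac{128r^2}{\gamma^2},\quad\epsilon_0=\frac\gamma{8CA}.$$
Put $L=\ln(1/\delta)$, $m=\lceil AL\rceil$ and $t=Cm$. Asymptotic notation below refers to $\delta\to0$ with $\eta$, $k$ and $\epsilon$ fixed.

Take $\mathcal Z=\{\pm1\}^m$ and $v_z=z/\sqrt m$. The witness string $a_z$ repeats each bit of $z$, written as $0$ or $1$, exactly $r$ times. If $d_H(a_z,a_{z'})\le4t$, then
$$\|v_z-v_{z'}\|^2=\frac{4\,d_H(a_z,a_{z'})}{rm}\le\frac{16C}r\le\frac{\gamma^6}{64},$$
so (1) holds. A $\gamma$-code exists because $2m\ln2\le\gamma^4t/2$. There are $(r+C)m=O_\eta(L)$ records.

Let $M$ be Algorithm 1 with
$$\nu=\frac{(1-\gamma)\epsilon}{\sqrt{2L}},\qquad\sigma=\frac{1+\gamma}{2\nu}.$$
For large $L$ we have $\nu^2/2+\nu\sqrt{2L}\le\epsilon$. By Lemma 2 and (F1), $M$ is $(\epsilon,\delta)$-simulatable.

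**A chain between opposite secrets.** Suppose that $M$ is $(\epsilon',3\delta)$-removal private with $\epsilon'=(2-2/k-\eta)\epsilon$. Put $Q_z=\bar M(a_z,\star^t)$. Flipping one bit of $z$ takes $2r$ steps through $\star$. So Lemma 3 applies with $\epsilon_1=4r\epsilon$ and $\delta_1=6re^{\epsilon_1}\delta$.

Using $L\le m/A$ and $\epsilon\le\epsilon_0\le\gamma/(16r^2)$, we get
$$\epsilon_2\le8r^2\epsilon^2m+4r\epsilon m\sqrt{2/A}\le\gamma\epsilon m\le\gamma\epsilon t.$$

For uniform $z$, consider five laws of the pair $(z,Y)$, in this order:
$$Y\sim M(x_z);\qquad Y\sim Q_z;\qquad(z,Y)\sim\Pi;\qquad Y\sim Q_{-z};\qquad Y\sim M(x_{-z}).$$
The first and last transitions each consist of $t$ removal steps. The middle two are covered by Lemma 3, because $\Pi$ is invariant under $z\mapsto-z$. The additive parameters along the chain sum to $6t\delta+2m\delta_1+2\delta=O(L\delta)$. By (F2), the endpoints are $\big(\epsilon^*,\,e^{\epsilon^*}O(L\delta)\big)$-close, where
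$$\epsilon^*=2t(\epsilon'+\gamma\epsilon).$$

**Distinguishing the endpoints.** The statistic $X=(\langle Y,v_z\rangle+\rho)/\sigma$ has law $\mathcal N(\theta,1)$ at the first endpoint and $\mathcal N(0,1)$ at the last, where $\theta=2\rho/\sigma$.

Put $\tau=(1-\gamma)\sqrt{2L}$. On the event $X\ge\tau$, the likelihood ratio is at least $e^{\tau\theta-\theta^2/2}$. Therefore
$$e^{\tau\theta-\theta^2/2}\,\Phi(-\tau)\le e^{\epsilon^*}\big(\Phi(-\tau)+O(L\delta)\big).$$
Since $\Phi(-\tau)=\delta^{(1-\gamma)^2+o(1)}$, the last term is negligible, and
$$\tau\theta-\theta^2/2\le\epsilon^*+o(1). \tag{3}$$

By the definitions of $\rho$, $\sigma$ and $\nu$,
$$\tau\theta=4t\epsilon\,(1-1/k-\gamma)\frac{(1-\gamma)^2}{1+\gamma}\ge4t\epsilon\,(1-1/k-4\gamma).$$
For large $L$ we have $t\le2CAL$, so
$$\frac{\theta^2}2\le\frac{4t^2\epsilon^2}L\le8CA\epsilon\cdot t\epsilon\le\gamma t\epsilon.$$
Substituting both estimates into (3) and dividing by $2t$ gives
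$$\epsilon'\ge(2-2/k-9.5\gamma)\,\epsilon-o(1).$$
Since $\eta=12\gamma$, this contradicts the choice of $\epsilon'$ once $\delta$ is small. ∎

### Proof of Corollary 1

The implications follow from (F2) and Propositions 1 and 2. Proposition 2 also gives the optimality of the square-root entry.

The entries $1$ and $2$ are attained by a one-record query with image $\{0,1\}$. Its replacement parameter is $1/\sigma$, and its simulation and removal parameters are both $1/(2\sigma)$.

For the remaining two entries, take the Gaussian mechanism of Theorem 1 with $\nu\le\nu_0$. It is $\nu$-simulatable and hence $2\nu$-replacement private. If it is $\nu'$-removal private with $\nu'\le2\nu$, then so is its normalized output. The two parts of Theorem 1 then force $\nu'\ge(2-2/k-\eta)\nu$. Letting $\eta\to0$ proves that both entries are optimal. ∎
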